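# THE EXACT POWER OF LOCALLY INVISIBLE ATTACKS ON DISTRIBUTED PROJECTED GRADIENT OVER STATIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far insiders can move the outcome of the distributed projected gradient method while evading *every* test that an agent could run on its own observations. We consider a static undirected network, broadcasting attackers, polynomially decaying step sizes, and convex objectives with a public gradient bound $M$. First, we show that the worst-case bias, measured as a slope of the trustworthy agents' total objective, is exactly $\kappa M$, where $\kappa$ is the value of a linear program. A local test without false alarms enforces this bound in a single run. Second, we evaluate $\kappa$ for equal edge weights. When agents observe their neighbors, one attacker on a ring of $n$ agents has $\kappa\approx n/2$, and $k$ best-placed attackers on the Manhattan torus have $\kappa=\Theta(\min\{k^2\log n,\,k\sqrt n,\,n\})$. Observing any fixed number $r\ge2$ of hops only adds the term $k^3$ to this minimum.

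***Index Terms*—** Decentralized optimization, data injection attack, local detection, graph Laplacian.

## 1. INTRODUCTION

In the distributed projected gradient (DPG) method [1], agents minimize a sum of private functions by exchanging iterates with their neighbors. Wu, Wai, Scaglione, Nedić and Leshem [2] showed that coordinated insiders can steer it to any target. They also proposed a detector that each agent computes locally, and tested it on a Manhattan topology. Its guarantee requires the attackers' initial values to have an unusual mean. Later detectors use neural networks [3], or disagreements normalized by the step size [4, 5]. These works leave open how much harm attackers can do when they evade all local detectors at once.

The closest impossibility result is due to Sundaram and Gharesifard [6, Theorem 4.4]. One attacker can dictate the outcome, undetected, by running the protocol with a sufficiently steep false objective. When a gradient bound $M$ is public, this argument gives $k$ attackers only the influence of $k$ ordinary agents. Anand and Bastianello [7] bound the damage of stealthy attacks by semidefinite programs, for quadratic objectives, limited attack energy and one prescribed detector. For consensus without private objectives, detection is governed by connectivity conditions [8], and two-hop observations are an established remedy [9].

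This paper determines the exact worst-case influence for every static undirected network and every set of attackers. It can be far larger than $k$, because each agent's observations need an innocent explanation, but different agents may have different explanations. On the Manhattan torus we determine its order for every $k$ and every fixed observation radius. Coordination can pay quadratically, and extra hops change the order only against $o(\log n)$ attackers.

Several ingredients are borrowed. That a large displacement requires large attacker gradients was observed in [4]. Comparing runs that look alike to one agent is standard in distributed computing [10]. Our logarithm comes from the classical failure of a bounded Laplacian to bound second derivatives [11, Ch. 4], and one proof uses rectangle merging from bootstrap percolation [12].

## 2. DPG WITH LOCAL OBSERVATIONS

The agents $V=\{1,\dots,n\}$ minimize $\sum_v f_v$ over $\mathcal C\subseteq\mathbb R^d$. Starting from $\theta_v(0)\in\mathcal C$, the DPG recursion is

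$$\theta_v(t+1)=\mathcal P_{\mathcal C}\big(\bar\theta_v(t)-\gamma(t)\nabla f_v(\bar\theta_v(t))\big),\qquad \bar\theta_v(t)=\sum_jW_{vj}\theta_j(t).\tag{1}$$

We write $L=I-W$ and use the following assumptions.

**H1.** *The graph is fixed, undirected and connected. The matrix $W$ is symmetric and stochastic, and is positive exactly on the edges and the diagonal.*

**H2.** *The set $\mathcal C$ is compact and convex, with diameter $D>0$. Each $f_v$ is admissible: it is convex and differentiable on $\mathbb R^d$, and $\|\nabla f_v\|\le M$ on $\mathcal C$.*

**H3.** *The step sizes are positive, $\gamma(t)\to0$, $\sum_t\gamma(t)=\infty$, and $\varepsilon(t):=1-\gamma(t+1)/\gamma(t)$ is nonincreasing.*

H3 covers $\gamma(t)=\gamma_0(t+1)^{-\alpha}$ for $0<\alpha\le1$. It implies $\varepsilon(t)>0$, since $\gamma(t)\to0$, and $\varepsilon(t)\to0$, since the sum diverges. Without attackers, the following is known [1].

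**Fact 1.** *Under H1–H3, if $\sum_t\gamma(t)^2<\infty$, all iterates converge to a common minimizer of $\sum_vf_v$ over $\mathcal C$.*

The data $W,\mathcal C,M,\gamma$ are public. Fix $r\ge1$, and let $O_i$ be the set of agents within $r$ hops of $i$, including $i$. The *view* of agent $i$ consists of $f_i$ and all $\theta_j(t)$ with $j\in O_i$ and $t\ge0$. A *local test* is any rule, possibly randomized, based on one view. The detectors of [2] have $r=1$.

## 3. INVISIBLE ATTACKS ON DPG

Partition $V$ into nonempty sets $A$ of attackers and $N$ of trustworthy agents. The latter follow (1). Each attacker broadcasts an arbitrary sequence in $\mathcal C$, the same to all its observers. A run is *attack-free* if all agents follow (1) with admissible functions.

An attack is **invisible** if each $i\in N$ has the same view as in some attack-free run, which may depend on $i$. Any local test then detects the attack with a probability equal to its false alarm probability in that run.

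Let $F=\sum_{i\in N}f_i$. When the trustworthy agents converge to $x$, we measure the damage by the *bias*

$$b(x)=\sup_{y\in\mathcal C\setminus\{x\}}\frac{\max\{F(x)-F(y),0\}}{\|x-y\|}.$$

Thus $F(x)-\min_{\mathcal C}F\le D\,b(x)$, and $b(x)=\|\nabla F(x)\|$ at interior points.

Near consensus, one expects $\theta_v(t)\approx x+\gamma(t)u_v$, where $-Lu$ is the vector of gradients. Agent $i$ sees $u$ only on $O_i$. This motivates the **weight** of $A$, a linear program in $u,w^i\in\mathbb R^V$:

$$\kappa(A)=\max\Big\{\sum_{a\in A}(Lu)_a:\ \ w^i=u\text{ on }O_i,\ \ \|Lw^i\|_\infty\le1,\ \ \forall i\in N\Big\}.\tag{2}$$

The feasible set is symmetric under negation. Every feasible $u$ satisfies

$$\sum_{a\in A}(Lu)_a=-\sum_{i\in N}(Lu)_i,\qquad |(Lu)_i|=|(Lw^i)_i|\le1\quad(i\in N),\tag{3}$$

so $\kappa(A)\le|N|$. The range of $L$ consists of all zero-sum vectors. Hence $\kappa(A)\ge\min\{|A|,|N|\}$, with equality when agents observe the entire network.

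### 3.1. Matching Detection and Attack

**Detection Task.** Let $\Gamma(T)=\sum_{t<T}\gamma(t)$ and $U_v(T)=\Gamma(T)^{-1}\sum_{t<T}\theta_v(t)$. Agent $i$ solves a convex program over $w\in(\mathbb R^d)^V$, and raises an alarm at time $T\ge1$ if

$$\mathcal D^i(T):=\min\Big\{\max_v\|(Lw)_v\|:\ w=U(T)\text{ on }O_i\Big\}>M+\frac{D}{\Gamma(T)}.\tag{4}$$

**Proposition 1.** *Under H1–H3, test (4) never raises an alarm in an attack-free run. If the trustworthy agents converge to $x$ and none of them raises an alarm, then $b(x)\le\kappa(A)M$. In particular, this bound holds for every invisible attack that steers them to $x$.*

**Evasion Task.** The constant cannot be improved.

**Proposition 2.** *Assume H1 and H3, and fix $A$, $x\in\mathbb R^d$ and $\delta\in(0,1)$. There exist an instance satisfying H2 and an invisible attack such that all agents start at a common point, converge to $x$, and*

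$$b(x)=(1-\delta)\kappa(A)M.$$

The proofs are in Appendices 5.1 and 5.2. Together they show that **the supremum of the bias over instances and invisible attacks is exactly $\kappa(A)M$**. No local test without false alarms has a better worst-case guarantee than (4). The attack has the form studied in [2], namely a target plus vanishing artificial noise.

### 3.2. Attacks on Arbitrary Instances

Proposition 2 chooses the objectives. For unconstrained problems with slack in the gradient bound, a related attack requires no knowledge of them.

**Proposition 3.** *Assume H1 and $\mathcal C=\mathbb R^d$. Let the trustworthy functions be convex and differentiable, with gradients bounded by $M_0<M$. Let $u$ solve (2), and let $\|q\|\le(M-M_0)/2$. Suppose each attacker follows (1) with $f_a(\theta)=(Lu)_a\langle q,\theta\rangle$, so that the network runs DPG on $F+\kappa(A)\langle q,\cdot\rangle$. For any initial values:*

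*(a) With a constant step size, the attack is invisible.*

*(b) Under H3 and with $\ell$-Lipschitz gradients, each trustworthy view equals that of an attack-free run whose gradient evaluations have errors of norm at most $K\|q\|(\varepsilon(t)+\ell\gamma(t))$. The constant $K$ depends only on the chosen solution of (2).*

The proof is in Appendix 5.3. Part (b) gives invisibility only up to these vanishing errors.

## 4. NETWORK TOPOLOGIES AND CONCLUSIONS

In this section all edges have equal weights. Rescaling $L$ does not change (2), so we may replace $L$ by the unweighted Laplacian $\Delta u(v)=\sum_{j\sim v}(u(j)-u(v))$.

**Proposition 4.** *On a ring of $n\ge4$ agents with $r=1$, a single attacker has weight $2\lfloor n^2/4\rfloor/n$.*

Next consider the Manhattan torus $\mathbb Z_m^2$, with $n=m^2$ and $m\ge3$. Let $\kappa_k=\max_{1\le|A|\le k}\kappa(A)$.

**Proposition 5.** *For $1\le k<n$, up to factors depending only on $r$,*

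$$\kappa_k\asymp\begin{cases}\min\{k^2\log n,\ k\sqrt n,\ n\},&r=1,\\[2pt] \min\{k^3,\ k^2\log n,\ k\sqrt n,\ n\},&r\ge2.\end{cases}$$

The proofs are in Appendices 5.4 and 5.5. Proposition 5 has three consequences:

1) A lone attacker weighs as much as $\Theta(\log n)$ agents. A second hop reduces this to a constant.
2) Against $k\ge\log n$ attackers, any fixed number of extra hops gains only a constant factor.
3) Order $\sqrt n$ attackers are necessary and sufficient to weigh as much as a constant fraction of the network.

To conclude, one linear program gives the exact worst-case limit of local detection for DPG on static networks. That limit can exceed the full-observation value by an unbounded factor. Our results do not cover the time-varying graphs allowed in [2], and test (4) detects attackers without locating them. Both extensions remain open.

## 5. APPENDIX

### 5.1. Proof of Proposition 1

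For an agent $v$ following (1), set $g_v(t)=(\bar\theta_v(t)-\theta_v(t+1))/\gamma(t)$. Since $\bar\theta_v(t)\in\mathcal C$ and projection is nonexpansive, $\|g_v(t)\|\le M$. Summing the identity $(L\theta(t))_v=\theta_v(t)-\theta_v(t+1)-\gamma(t)g_v(t)$ gives

$$(LU(T))_v=\frac{\theta_v(0)-\theta_v(T)}{\Gamma(T)}-\bar g_v(T),\qquad \bar g_v(T):=\frac{\sum_{t<T}\gamma(t)g_v(t)}{\Gamma(T)}.\tag{5}$$

This vector has norm at most $M_T:=M+D/\Gamma(T)$. In an attack-free run, taking $w=U(T)$ in (4) therefore rules out an alarm.

Now suppose that no trustworthy agent raises an alarm. For every unit vector $e$, the vector $u_v=\langle e,U_v(T)\rangle/M_T$ is feasible in (2). By (3), $\|\sum_{i\in N}(LU(T))_i\|\le\kappa(A)M_T$. Then (5) yields

$$\limsup_{T\to\infty}\Big\|\sum_{i\in N}\bar g_i(T)\Big\|\le\kappa(A)M.\tag{6}$$

For $y\in\mathcal C$ and $i\in N$, the projection inequality gives

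$$\langle\nabla f_i(\bar\theta_i(t)),\theta_i(t+1)-y\rangle\le\langle g_i(t),\theta_i(t+1)-y\rangle .$$

Both $\theta_i(t+1)$ and $\bar\theta_i(t)=\theta_i(t+1)+\gamma(t)g_i(t)$ tend to $x$. Gradients of differentiable convex functions are continuous, so

$$\langle\nabla f_i(x),x-y\rangle\le\langle g_i(t),x-y\rangle+o(1).$$

Average with weights $\gamma(t)$ and sum over $N$. Convexity and (6) give

$$F(x)-F(y)\le\langle\nabla F(x),x-y\rangle\le\kappa(A)M\|x-y\|.\qquad\blacksquare$$

### 5.2. Proof of Proposition 2

By translating, rescaling and using only one coordinate, we may take $x=0$, $M=1$ and $d=1$. Multiply an optimal solution $(u,(w^i))$ of (2) by $1-\delta$, and let $K=1+\max_i\|w^i\|_\infty$. We construct the trajectories first, and then fit convex functions to them.

For an integer $T\ge1$, define

$$\lambda(t)=\min\{1,\max\{0,t/T-1\}\},\qquad \beta(t)=\lambda(t)\gamma(t),$$

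$$\zeta(t)=\frac{\beta(t)-\beta(t+1)}{\gamma(t)}=\lambda(t)-\lambda(t+1)+\lambda(t+1)\varepsilon(t).$$

Let $Z(t)=\sum_{\tau\ge t}|\zeta(\tau+1)-\zeta(\tau)|$. For $t\ge2T$ we have $Z(t)=\zeta(t)=\varepsilon(t)$. Consequently $Z(t)>0$ and $Z(t)\ge|\zeta(t)|$ for every $t$.

The sequence $\lambda(t)-\lambda(t+1)$ has total variation $2/T$. The product $\lambda(t+1)\varepsilon(t)$ vanishes before time $T$ and has monotone factors, so its total variation is at most $2\varepsilon(T)$. Hence we can choose $T$ with $2KZ(0)\le\delta$. Put

$$\nu(t)=(1-\delta)(1-\lambda(t))+KZ(t),\qquad s(t)=\sum_{\tau\ge t}\gamma(\tau)\nu(\tau).$$

The series converges because its terms eventually equal $K(\gamma(\tau)-\gamma(\tau+1))$.

For $w\in\mathbb R^V$, define $\theta^w_v(t)=s(t)+\beta(t)w_v$. These trajectories all start at $s(0)$ and tend to $0$. Now let $w$ be one of the $w^i$. The averages $\bar\theta^w_v(t)=s(t)+\beta(t)(Ww)_v$ decrease strictly to $0$, because

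$$\bar\theta_v^w(t)-\bar\theta_v^w(t+1)=\gamma(t)\big[\nu(t)+\zeta(t)(Ww)_v\big]\ge\gamma(t)Z(t)>0.$$

The gradient needed to produce this trajectory is

$$g^w_v(t):=\frac{\bar\theta_v^w(t)-\theta_v^w(t+1)}{\gamma(t)}
=\Big[1-\delta-\lambda(t)\big(1-\delta+(Lw)_v\big)\Big]+\Big[KZ(t)+\zeta(t)w_v\Big].$$

Since $|(Lw)_v|\le1-\delta$, the first bracket is nonincreasing, from $1-\delta$ to $-(Lw)_v$. Since $|w_v|\le K$, the second is nonincreasing, lies in $[0,\delta]$, and tends to zero. Thus $g_v^w(t)$ is nonincreasing and lies in $[-1,1]$.

Define $(f_v^w)'$ by linear interpolation of the points $(\bar\theta^w_v(t),g^w_v(t))$. Extend it by $-(Lw)_v$ on $(-\infty,0]$ and by $g_v^w(0)$ on $[s(0),\infty)$. This derivative is continuous, nondecreasing and bounded by one in absolute value, so $f_v^w$ is admissible. Let $\mathcal C$ be a compact interval whose interior contains $0$ and all trajectories $\theta^u,\theta^{w^i}$. Each $\theta^{w^i}$ is then an attack-free run for the functions $(f_v^{w^i})_{v\in V}$.

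Give each $i\in N$ the function $f_i=f_i^{w^i}$, start all agents at $s(0)$, and let attacker $a$ broadcast $\theta_a^u(t)$. Since $\theta^u=\theta^{w^i}$ on $O_i$, the trajectory $\theta^u$ obeys (1) at each $i\in N$. It is therefore the actual run, and the view of $i$ equals its view in $\theta^{w^i}$. Finally,

$$F'(0)=-\sum_{i\in N}(Lu)_i=(1-\delta)\kappa(A).\qquad\blacksquare$$

### 5.3. Proof of Proposition 3

Fix $i\in N$ and put $\sigma=u-w^i$, which vanishes on $O_i$. The trajectory $\tilde\theta_v(t)=\theta_v(t)+\gamma(t)\sigma_vq$ agrees with the actual run on $O_i$ and satisfies

$$\frac{(W\tilde\theta(t))_v-\tilde\theta_v(t+1)}{\gamma(t)}
=\nabla f_v\big((W\tilde\theta(t))_v-\gamma(t)(W\sigma)_vq\big)-(L\sigma)_vq+\varepsilon(t)\sigma_vq.\tag{7}$$

Let $\tilde f_v=f_v-(L\sigma)_v\langle q,\cdot\rangle$. For $v\in N$, its gradient has norm at most $M_0+2\|q\|\le M$, by (3). For $v\in A$, its gradient is $(Lw^i)_vq$, also of norm at most $M$. Moreover $\tilde f_i=f_i$. Equation (7) now proves (b), with $K=\max_i\|u-w^i\|_\infty$.

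With a constant step size, $\varepsilon=0$. Then (7) is an exact run for the admissible functions $\tilde f_v(\cdot-\gamma(W\sigma)_vq)$. The function of agent $i$ is unchanged because $(W\sigma)_i=0$. This proves (a). $\blacksquare$

### 5.4. Proof of Proposition 4

Place the attacker at $0\in\mathbb Z_n$ and put $I_j=u(j+1)-u(j)$. The objective is $I_0-I_{n-1}$. Feasibility requires each pair $(I_{i-1},I_i)$, for $1\le i<n$, to extend to a zero-sum cyclic sequence whose adjacent terms differ by at most one.

Every term of such a sequence has absolute value at most

$$H:=\frac1n\sum_j\operatorname{dist}(j,0)=\frac{\lfloor n^2/4\rfloor}{n}.$$

Hence $\kappa\le2H$.

Conversely, shifts of the sequence $H-\operatorname{dist}(j,0)$ and their negatives extend the pairs $\pm(H,H-1)$ and $\pm(H-1,H)$. By convexity, every pair $(I,I')$ with $|I-I'|\le1$ and $|I+I'|\le2H-1$ extends. Take $I_0=H$ and $I_{n-1}=-H$, and let $I_1,\dots,I_{n-2}$ run linearly from $H-1$ to $1-H$. These values sum to zero, so they define a vector $u$. It is feasible because $0\le2(H-1)\le n-3$, and its objective is $2H$. $\blacksquare$

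### 5.5. Proof of Proposition 5

Implied constants depend only on $r$. Since $1\le\kappa_k\le n$, we may assume that $m$ is large in terms of $r$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1,\Delta_2$ are the centered second differences in the two coordinates. Let $|u|_j$ be the largest absolute value of any order-$j$ difference of $u$, including mixed differences.

Let $Q_i^u$ be the polynomial of degree at most two that interpolates $u$ on the *stencil* $\{i,\ i\pm e_1,\ i\pm e_2,\ i+e_1+e_2\}$. In coordinates centered at $i$, its degree-$j$ coefficients are $O(|u|_j)$ for $j=1,2$, and $\Delta Q_i^u=\Delta u(i)$. Also,

$$|u-Q_i^u|\lesssim|u|_3\quad\text{on }O_i.\tag{8}$$

Indeed, $u-Q_i^u$ has the same third differences as $u$, and each of its lower-order differences vanishes somewhere on the stencil. Summing differences gives (8). For $r=1$, the left side is zero.

The next two lemmas describe which observations have an innocent explanation.

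**Lemma 1.** *If $\|\Delta w\|_\infty\le1$, then $|w|_1\lesssim m$, $|w|_2\lesssim\log m$ and $|w|_3\lesssim1$.*

*Proof.* The operator $e^{t\Delta}$ is convolution with $\pi_t(z_1)\pi_t(z_2)$, where $\pi_t$ is the law, modulo $m$, of a difference of two independent Poisson variables of mean $t$. Write $\partial$ for a first difference.

For such a Poisson variable $X$, the first difference of its law has $\ell_1$ norm $\mathbb E|1-X/t|\le t^{-1/2}$. Convolution with a probability law and reduction modulo $m$ do not increase this norm. Writing $\pi_t$ as the $j$-fold convolution of $\pi_{t/j}$ gives

$$\|\partial^j\pi_t\|_1\lesssim(1+t)^{-j/2}\qquad(0\le j\le5).$$

A zero-sum function $h$ on $\mathbb Z_m$ satisfies $\|h\|_1\le m\|\partial h\|_1$. Hence $\|\partial^j\pi_t\|_1\le m^2\|\partial^{j+2}\pi_t\|_1$ for $j\ge1$. Since $w$ equals a constant minus $\int_0^\infty e^{t\Delta}\Delta w\,dt$, we obtain

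$$|w|_j\lesssim\int_0^\infty(1+t)^{-j/2}\min\Big\{1,\frac{m^2}{1+t}\Big\}\,dt\qquad(j=1,2,3).$$

Evaluating the integrals proves the lemma. $\square$

**Lemma 2.** *There is $c=c(r)>0$ with the following property. Suppose that $|\Delta u(i)|\le c$, $|u|_1\le cm$, $|u|_2\le c\log m$ and, if $r\ge2$, $|u|_3\le c$. Then some $w$ with $\|\Delta w\|_\infty\le1$ agrees with $u$ on $O_i$.*

*Proof.* Center the coordinates at $i$. By (8), on $O_i$ we can write $u$ as a constant plus $P_1+P_2$ plus a remainder of size $O(c)$. Here $P_1$ is linear with coefficients $O(cm)$, and $P_2$ is a combination of $z_1^2-z_2^2$ and $z_1z_2$ with coefficients $O(c\log m)$. The term $\Delta u(i)(z_1^2+z_2^2)/4$ is included in the remainder. Note that $\Delta P_1=\Delta P_2=0$.

Fix a smooth function $\chi$ supported in $(-1,1)^2$ and equal to one on $[-\frac12,\frac12]^2$. Let $4r\le s\le m/4$. The Laplacian of $P_j(z)\chi(z/s)$ is $O(s^{j-2})$ times the largest coefficient of $P_j$, and it vanishes unless $s/2-1\le\|z\|_\infty\le s+1$.

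Extend $P_1$ by $P_1(z)\chi(4z/m)$. Extend $P_2$ by the average of $P_2(z)\chi(z/s)$ over the powers of two $s\in[4r,m/4]$. There are $\Theta(\log m)$ such scales, and their annuli have bounded overlap. Extend the constant as a constant and the remainder by zero. Each extension has Laplacian $O(c)$, so a small $c$ suffices. $\square$

**Lower bound.** The attackers will occupy a hollow square. Set

$$R=\Big\lfloor\min\Big\{\frac{k-1}{48r},\frac m{24}\Big\}\Big\rfloor,\qquad S=2R+1\asymp\min\{k,m\}.$$

Let $B_p=\{z:\|z\|_\infty\le p\}$, which is empty for $p<0$. Let $\rho$ be the uniform probability law on $B_R$, and solve $\Delta\phi=1/n-\rho*\rho$.

At a nonzero frequency $\xi\in(-m/2,m/2]^2$, the eigenvalue of $-\Delta$ satisfies $\mu_\xi\ge16\|\xi\|_\infty^2/m^2$. An order-$j$ difference has a multiplier of modulus at most $\mu_\xi^{j/2}$. Moreover $|\hat\rho|\le1$, and Parseval's identity gives $n^{-1}\sum_\xi|\hat\rho(\xi)|^2=S^{-2}$. Thus $|\phi|_2\le S^{-2}$. At most $8p$ frequencies have $\|\xi\|_\infty=p$, so splitting the Fourier sum at $m/S$ gives

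$$|\phi|_1\le\frac1n\sum_{1\le p\le m/S}8p\,\frac m{4p}+\frac S4\,S^{-2}\le\frac3S.$$

Let $J=(c/3)\min\{S^3,S^2\log m,Sm\}$, omitting $S^3$ when $r=1$, and put $u_0=J\,\rho*\phi$. Each first difference of $\rho$ has $\ell_1$ norm $2/S$, so

$$|u_0|_1\le3J/S,\qquad|u_0|_2\le J/S^2,\qquad|u_0|_3\le2J/S^3.$$

Outside $B_{3R}$ we have $\Delta u_0=J/n\le c$. Lemma 2 therefore applies to $u_0$ at every node there.

Take $A=B_{3R}\setminus B_{3R-2r}$, so that $1\le|A|\le1+48rR\le k$. Define $u=0$ on $B_{3R-r}$ and $u=u_0$ elsewhere. Trustworthy agents inside the square observe only zeros, and those outside observe only $u_0$. Hence $u$ is feasible, and

$$\kappa_k\ge\Big|\sum_{i\in N}\Delta u(i)\Big|=J\Big(1-\frac{(6R+1)^2}{n}\Big)\ge\frac{3J}4.$$

This has the claimed order.

**Upper bounds $n$ and $k\sqrt n$.** Let $|A|\le k$, let $u$ be feasible, and put $\Phi=\sum_{a\in A}\Delta u(a)$. By (3), $|\Phi|\le n$. Also, $\Phi$ is a sum of differences along at most $4k$ edges from $A$ to $N$. Each edge is observed by its trustworthy endpoint, so Lemma 1 gives $|\Phi|\lesssim km$.

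If $k>m/20$, this also proves the remaining bounds. Assume from now on that $k\le m/20$.

**Upper bound $k^2\log n$.** By Lemma 1, there is $\Lambda\lesssim\log m$ with $|\Delta_1u|,|\Delta_2u|\le\Lambda$ on $N$. Call a row or column *free* if it contains no attacker, and put $h=k+1$.

Divide the columns into consecutive blocks of lengths between $2h$ and $4h$. Choose a free column among the first $h$ of each block. Successive chosen columns are between $h$ and $5h$ apart. Let $\psi_j$ be the piecewise linear hat functions with knots at these columns. They sum to one, and

$$\|\psi_j\|_1\le5h,\qquad\|\psi_j''\|_1\le4/h,$$

where $''$ denotes the centered second difference. Each $\psi_j''$ is supported on free columns. Summation by parts gives

$$\Psi_j(z_2):=\sum_{z_1}\psi_j(z_1)\Delta_1u(z_1,z_2)=\sum_{z_1}\psi_j''(z_1)u(z_1,z_2).$$

The first expression shows that $|\Psi_j|\le5h\Lambda$ on free rows. The second shows that $|\Psi_j''|\le4\Lambda/h$ on all rows. Every non-free row lies between two free rows at most $h$ apart. Comparison with the linear interpolant therefore gives, on every row,

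$$|\Psi_j|\le5h\Lambda+\frac{h^2}8\cdot\frac{4\Lambda}h\le6h\Lambda.$$

Removing the trustworthy nodes from the sum changes it by at most $5h\Lambda$, so

$$\Big|\sum_{z_1:\,(z_1,z_2)\in A}\psi_j(z_1)\Delta_1u(z_1,z_2)\Big|\le11h\Lambda.$$

The left side is nonzero for at most $2k$ pairs $(j,z_2)$. Summing gives $|\sum_A\Delta_1u|\le22kh\Lambda$. The same holds for $\Delta_2$, and hence $|\Phi|\lesssim k^2\log n$.

**Upper bound $k^3$ for $r\ge2$.** Start with a $3\times3$ square centered at each attacker. Repeatedly replace two intersecting rectangles by the smallest rectangle containing both. Neither the total width nor the total height increases. Both stay at most $3k$, so no rectangle wraps around the torus.

We obtain disjoint rectangles, and each attacker's square lies in one of them. Their boundary nodes are therefore trustworthy. Fix one rectangle $\Pi$, and let $p$ be its width plus its height.

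Consider adjacent boundary nodes $i$ and $i'\in\{i+e_1,i+e_2\}$. Both stencils lie in $O_{i'}$, so $Q_i^u$ and $Q_{i'}^u$ can both be computed from $w^{i'}$. By Lemma 1 and (8), applied to $w^{i'}$, their difference is $O(1)$ on the stencil of $i$. Its coefficients centered at $i$ are thus $O(1)$, and its first differences on edges meeting $\Pi$ are $O(p)$.

Fix a boundary node $o$ and sum these estimates along the boundary. For each of the $2p$ edges $(i,j)$ leaving $\Pi$,

$$u(j)-u(i)=Q_i^u(j)-Q_i^u(i)=Q_o^u(j)-Q_o^u(i)+O(p^2).$$

Summing over these edges, and using $|\Delta Q_o^u|=|\Delta u(o)|\le1$, gives

$$\sum_\Pi\Delta u=|\Pi|\,\Delta u(o)+O(p^3)=O(p^3).$$

The trustworthy nodes of $\Pi$ contribute at most $p^2$ in absolute value, so its attackers contribute $O(p^3)$. The values of $p$ sum to at most $6k$ over all rectangles. Hence $|\Phi|\lesssim k^3$. $\blacksquare$

## 6. REFERENCES

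[1] S. Ram, A. Nedić, and V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, vol. 147, no. 3, pp. 516–545, 2010.

[2] S. X. Wu, H.-T. Wai, A. Scaglione, A. Nedić, and A. Leshem, "Data injection attack on decentralized optimization," in *Proc. IEEE ICASSP*, 2018.

[3] S. X. Wu, G. Li, S. Zhang, and X. Lin, "Detection of insider attacks in distributed projected subgradient algorithms," arXiv:2101.06917, 2021.

[4] N. Ravi, A. Scaglione, and A. Nedić, "A case of distributed optimization in adversarial environment," in *Proc. IEEE ICASSP*, 2019, pp. 5252–5256.

[5] N. Ravi and A. Scaglione, "Detection and isolation of adversaries in decentralized optimization for non-strongly convex objectives," arXiv:1910.13020, 2019.

[6] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," arXiv:1606.08939, 2016.

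[7] S. C. Anand and N. Bastianello, "Security of distributed gradient descent against Byzantine agents," arXiv:2505.14473, 2025.

[8] F. Pasqualetti, A. Bicchi, and F. Bullo, "Consensus computation in unreliable networks: A system theoretic approach," *IEEE Trans. Autom. Control*, vol. 57, no. 1, pp. 90–104, 2012.

[9] L. Yuan and H. Ishii, "Secure consensus with distributed detection via two-hop communication," *Automatica*, vol. 131, 2021.

[10] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, pp. 26–39, 1986.

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[12] M. Aizenman and J. L. Lebowitz, "Metastability effects in bootstrap percolation," *J. Phys. A*, vol. 21, pp. 3801–3813, 1988.
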